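\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\foc}{\textnormal{FO(C)}}
\newcommand{\foid}{\textnormal{FO(ID)}}
\newcommand{\clog}{\textnormal{\textsc{C-Log}}}
\newcommand{\cAll}{\mathbf{All}\,}
\newcommand{\cSel}{\mathbf{Select}\,}
\newcommand{\cNew}{\mathbf{New}\,}
\newcommand{\cAnd}{\mathbin{\mathbf{And}}}
\newcommand{\cOr}{\mathbin{\mathbf{Or}}}
\newcommand{\tr}{\mathbf{t}}
\newcommand{\fa}{\mathbf{f}}
\newcommand{\un}{\mathbf{u}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Init}{\mathcal{S}}
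\newcommand{\eff}{\mathrm{eff}}
\newcommand{\Eff}{\mathrm{Eff}}
\newcommand{\Ok}{\mathrm{Ok}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\lfp}{\mathrm{lfp}}
\newcommand{\wf}{\mathrm{wf}}

\title{A Direct Transformation of FO(C) to Definition Form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The language \foc{} combines classical logic with nested causal rules that can make choices and create objects. Bogaerts, Vennekens, Denecker and Van den Bussche showed that every \foc{} theory over a relational vocabulary is equivalent, up to auxiliary predicates, to one whose causal part is an inductive definition. Their proof composes three transformations and uses a theorem on predicate introduction. We give a shorter proof with a single transformation, which writes the definition of the effect set as a first-order formula. The operators of the original and the transformed theory are then the two composites of the same pair of maps, and the rolling rule for least fixpoints relates their well-founded fixpoints. The proof covers finite and infinite structures, and the only outside result it uses is the Knaster--Tarski theorem.
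\end{abstract}

\section{Introduction}

A modelling language is of most use when its theories can be handed to an existing solver. The language \clog{} and its combination \foc{} with first-order logic (FO) were designed to describe causal processes \cite{clog}. Their rules can be nested, can choose between effects, and can extend the domain. For instance,
\[
\cAll o[\mathrm{Order}(o)]:\cNew p:\bigl(\mathrm{Parcel}(p,o)\cAnd \cSel c[\mathrm{Courier}(c)]:\mathrm{Carries}(c,p)\bigr)
\]
says that each order brings a parcel into existence and causes some courier to carry it.

The main theorem of Bogaerts et al.\ \cite[Theorem 3.6]{inf} states that, over a relational vocabulary and with auxiliary predicates allowed, all these features can be eliminated. What remains is a theory in \emph{Definition Form} (DefF), that is, an inductive definition together with FO sentences. This makes solvers for \foid{} \cite{id} applicable to \foc.

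Their proof, the only one we know of, has three stages and nine lemmas. The first stage removes nesting by giving names to subexpressions. The new predicates take part in the recursion, so this stage needs the theory of fixpoint extensions of Vennekens et al.\ \cite{pi}. The second stage removes choice and creation, using an isomorphism onto a sublattice of structures with fixed domain. The third stage distributes $\mathbf{All}$ over $\mathbf{And}$.

In this paper we prove the same theorem in one step. The causality operator of a theory first computes a set of effects (a map $e$) and then builds a structure out of that set (a map $\rho$). It is therefore $\rho\circ e$. Transcribing the definition of $e$ into FO gives a theory in DefF whose operator is $e\circ\rho$. A short lemma shows that the well-founded fixpoints of these two operators determine each other. We need no intermediate normal form, no names for subexpressions and no isomorphism of lattices.

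Several ingredients come from earlier work. The coding of choices by predicates, the predicates for initial and created elements, and the relativisation of quantifiers are from \cite{inf}. That paper also remarks, in an example and without a general construction, that its three stages can be carried out simultaneously. Computing the condition under which an atom is caused by recursion on a nested effect is familiar from regression in planning \cite{rintanen}, and collecting all causes of a predicate in one formula goes back to Clark \cite{clark}. The rolling rule is a standard law of fixpoint calculus \cite{backhouse}. Carayol and \'Esik \cite{ce} lift other such laws to well-founded fixpoints by the method that we use for Lemma~\ref{lem:swap}. Our contribution is the factorisation of the two operators and the proof that results from it.

Section~\ref{sec:prelim} recalls \foc{} and fixes a few details of its semantics that \cite{inf} leaves implicit. Section~\ref{sec:transfo} contains the transformation and the whole proof. Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:concl} concludes.

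\section{Preliminaries}\label{sec:prelim}

Throughout, $\Sigma$ is a relational vocabulary: it has predicates and constants, but no other function symbols. Structures may be infinite. FO formulas are built from atoms, equalities, $\tr$ and $\fa$ with $\neg,\wedge,\vee,\forall,\exists$; other connectives are abbreviations. A \emph{domain atom} is an expression $P(\bar d)$ where $\bar d$ is a tuple of domain elements.

A \emph{truth value} is a pair of bits, read as ``certainly true'' and ``possibly true''. Thus $\tr=(1,1)$, $\fa=(0,0)$ and $\un=(0,1)$, and there is a fourth value $(1,0)$. Conjunction and disjunction act on each bit, and $\neg(a,b)=(1-b,1-a)$. On $\tr,\fa,\un$ these are Kleene's tables. A \emph{partial set} is a pair $E=(E_1,E_2)$ of sets, and $E(a)$ is the truth value whose $i$th bit says whether $a\in E_i$. A set $X$ is also regarded as the partial set $(X,X)$. Unions are taken componentwise, and the \emph{restriction} of $E$ to a truth value $v$ is given by $r(E,v)(a)=E(a)\wedge v$.

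By the Knaster--Tarski theorem, a monotone operator $f$ on a complete lattice has a least fixpoint $\lfp(f)$, and $\lfp(f)\le\lfp(g)$ if $f\le g$ pointwise. If $L$ is a complete lattice, so is $L^2$ under the \emph{precision order}: $(x,y)\le_p(x',y')$ iff $x\le x'$ and $y'\le y$. A $\le_p$-monotone operator $A$ on $L^2$ has the \emph{stable operator}
\[
\St_A(x,y)=\bigl(\lfp(A(\cdot,y)_1),\ \lfp(A(x,\cdot)_2)\bigr),
\]
which is again $\le_p$-monotone. The \emph{well-founded fixpoint} $\wf(A)$ is the $\le_p$-least fixpoint of $\St_A$ \cite{aft}. It is immediate from the formula that every fixpoint of $\St_A$ is a fixpoint of $A$.

\subsection{Syntax of C-Log}

\begin{definition}
\emph{Causal effect expressions} (CEEs) are given by the grammar
\[
C::= P(\bar t)\mid C\cAnd C\mid C\leftarrow\varphi\mid \cAll y[\varphi]:C\mid C\cOr C\mid \cSel y[\varphi]:C\mid \cNew y:C,
\]
where $P$ is a predicate and $\varphi$ an FO formula. A \emph{causal theory} is a CEE without free variables. As in \cite{inf}, an \emph{\foc{} theory} consists of one causal theory and a set of FO sentences.
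\end{definition}

A predicate is \emph{endogenous} in a causal theory $\Delta$ if it occurs in a sub-CEE of the form $P(\bar t)$; all other symbols are \emph{exogenous}. We take bound variables to be renamed apart. The letter $C$ denotes an \emph{occurrence} of a CEE in $\Delta$. Its \emph{context} $\bar x$ lists the variables bound by $\mathbf{All}$, $\mathbf{Select}$ or $\mathbf{New}$ strictly above it, and $n_C$ is the length of $\bar x$. A finite set of CEEs stands for its $\mathbf{And}$-conjunction. We abbreviate $\cAll z_1[\tr]:\dots\cAll z_n[\varphi]:C$ by $\cAll\bar z[\varphi]:C$, which for $n=0$ means $C\leftarrow\varphi$.

\subsection{Semantics of C-Log}

\begin{definition}
A \emph{$\Delta$-selection} $\zeta$ in a set $D$ gives each $\mathbf{Or}$-occurrence $C$ a function $\zeta_C:D^{n_C}\to\{1,2\}$, each $\mathbf{Select}$-occurrence a function $\zeta_C:D^{n_C}\to D$, and each $\mathbf{New}$-occurrence an injective partial function $\zeta_C:D^{n_C}\to D$. The functions of distinct $\mathbf{New}$-occurrences must have disjoint images. The elements in none of these images are \emph{initial} and form the set $\zeta^{in}$.
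\end{definition}

Fix a $\Sigma$-structure $I$ with domain $D$ and a $\Delta$-selection $\zeta$ in $D$. A \emph{state} $J$ consists of a domain $D^J$ with $\zeta^{in}\subseteq D^J\subseteq D$ and a relation $P^J\subseteq (D^J)^n$ for each $n$-ary predicate $P$, where $P^J=P^I\cap(D^J)^n$ if $P$ is exogenous. Under inclusion of domains and relations, the states form a complete lattice $L$, which contains $I$.

A pair $\J=(J_1,J_2)\in L^2$ gives partial sets $D^\J=(D^{J_1},D^{J_2})$ and $P^\J=(P^{J_1},P^{J_2})$. For an assignment $\theta$ of elements of $D$ to variables, the value $\varphi^{\J,\theta}$ of a formula is defined as follows. Terms and equalities are evaluated as in $I$, an atom $P(\bar t)$ has the value $P^\J(\bar t^{\,\theta})$, connectives act as above, and
\[
(\exists y:\varphi)^{\J,\theta}=\bigvee_{d\in D}\bigl(D^\J(d)\wedge\varphi^{\J,\theta[y:d]}\bigr),\qquad
(\forall y:\varphi)^{\J,\theta}=\bigwedge_{d\in D}\bigl(\neg D^\J(d)\vee\varphi^{\J,\theta[y:d]}\bigr).
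\]

Let $\U$ be a new unary predicate; $\U(d)$ records that $d$ is created. Let $\Pi$ consist of $\U$ and the endogenous predicates of $\Delta$. Let $M$ be the complete lattice of all sets of domain atoms over $D$ with predicate in $\Pi$.

\begin{definition}\label{def:eff}
For $\J\in L^2$, the \emph{effect set} $\eff_\theta(C)\in M^2$ of an occurrence $C$ with context $\bar x$ is defined by the clauses below. In them, $c=\zeta_C(\bar x^{\,\theta})$ and $v_d=D^\J(d)\wedge\varphi^{\J,\theta[y:d]}$.
\begin{align*}
\eff_\theta(R(\bar t))&=\{R(\bar t^{\,\theta})\},\\
\eff_\theta(C_1\cAnd C_2)&=\eff_\theta(C_1)\cup\eff_\theta(C_2),\\
\eff_\theta(C_1\leftarrow\varphi)&=r(\eff_\theta(C_1),\varphi^{\J,\theta}),\\
\eff_\theta(\cAll y[\varphi]:C_1)&=\textstyle\bigcup_{d\in D}r(\eff_{\theta[y:d]}(C_1),v_d),\\
\eff_\theta(C_1\cOr C_2)&=\eff_\theta(C_c),\\
\eff_\theta(\cSel y[\varphi]:C_1)&=r(\eff_{\theta[y:c]}(C_1),v_c),\\
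\eff_\theta(\cNew y:C_1)&=\{\U(c)\}\cup\eff_{\theta[y:c]}(C_1)\quad\text{if $c$ is defined, and $\emptyset$ otherwise.}
\end{align*}
We write $e(\J)$ for the effect set of $\Delta$ itself, which does not depend on $\theta$.
\end{definition}

The operations on truth values are $\le_p$-monotone and preserve $\{\tr,\fa\}$. Hence $e:L^2\to M^2$ is $\le_p$-monotone, and $e(I,I)$ has the form $(X,X)$.

The causality operator turns the effect set into the next pair of states. We give this step a name of its own.

\begin{definition}\label{def:op}
For $X\in M$, let $\rho(X)$ be the state with domain $\zeta^{in}\cup\{d\mid\U(d)\in X\}$ in which an endogenous $P$ holds of those tuples $\bar d$ over this domain for which $P(\bar d)\in X$. The map $\rho:M\to L$ is monotone. We extend it to pairs by $\rho(X,Y)=(\rho(X),\rho(Y))$. The \emph{partial immediate causality operator} is $A_\zeta=\rho\circ e$.
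\end{definition}

An \emph{instance} is an occurrence together with values for its context. Evaluating $\Delta$ in $I$ leads from an instance to instances of its children, as follows. An $\mathbf{And}$ leads to both children and an $\mathbf{Or}$ to the chosen one. A rule $C_1\leftarrow\varphi$ leads to $C_1$ if $\varphi$ holds. An $\mathbf{All}$ leads to its child for each value of $y$ that satisfies $\varphi$. A $\mathbf{Select}$-instance \emph{fails} if the chosen element violates $\varphi$, and a $\mathbf{New}$-instance \emph{fails} if $\zeta_C$ is undefined on it; otherwise they lead to their child, with $y$ the chosen element. The instances reached from $\Delta$ are \emph{relevant}, and $\Delta$ \emph{succeeds} with $\zeta$ in $I$ if none of them fails.

\begin{definition}
We have $I\models\Delta$ if, for some $\Delta$-selection $\zeta$, $\wf(A_\zeta)=(I,I)$ and $\Delta$ succeeds with $\zeta$ in $I$. A model of an \foc{} theory must satisfy its causal theory and its FO sentences.
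\end{definition}

This is the semantics of \cite{inf}, with four points made explicit. First, the operator is declared there on all of $L^2$, and we use the usual four-valued tables for this purpose.\footnote{The resulting operator is symmetric, so its well-founded fixpoint is the one obtained from its three-valued part alone \cite{ultimate}. Our proof does not use this fact.} Second, $\rho$ discards tuples that leave the new domain, since the result would otherwise not lie in $L$. Third, relevance is spelled out in the way it is used in \cite[Lemma 3.14]{inf}. Fourth, constants and equality keep their meaning in $I$ at every stage; Remark~\ref{rem:variants} treats other conventions for constants.

\section{A Transformation to DefF}\label{sec:transfo}

\begin{definition}
Let $\T$ and $\T'$ be theories over $\Sigma$ and $\Sigma'\supseteq\Sigma$. They are \emph{$\Sigma$-equivalent} if the models of $\T$ are exactly the restrictions to $\Sigma$ of the models of $\T'$. An \foc{} theory is in \emph{DefF} if its causal theory is an $\mathbf{And}$-conjunction of CEEs of the form $\cAll\bar z[\varphi]:P(\bar t)$.
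\end{definition}

\begin{thm}[{\cite[Theorem 3.6]{inf}}]\label{thm:main}
For every \foc{} theory $\T$ over a relational vocabulary $\Sigma$, there is a $\Sigma$-equivalent \foc{} theory in DefF.
\end{thm}

The proof has two parts. Section~\ref{ssec:swap} compares the well-founded fixpoints of $\rho\circ e$ and $e\circ\rho$. Section~\ref{ssec:trans} constructs a theory in DefF with operator $e\circ\rho$.

\subsection{Well-Founded Fixpoints of Composite Operators}\label{ssec:swap}

For monotone maps $f$ and $g$ going in opposite directions between two complete lattices, the \emph{rolling rule} states that
\begin{equation}\label{eq:roll}
\lfp(f\circ g)=f(\lfp(g\circ f)).
\end{equation}
To see this, put $a=\lfp(g\circ f)$ and $b=\lfp(f\circ g)$. As $f(a)$ is a fixpoint of $f\circ g$, we have $b\le f(a)$. By symmetry $a\le g(b)$, and so $f(a)\le f(g(b))=b$.

\begin{lemma}\label{lem:swap}
Let $L$ and $M$ be complete lattices, let $e:L^2\to M^2$ be $\le_p$-monotone, and let $\rho:M\to L$ be monotone and extended componentwise to pairs. Then
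\[
\wf(\rho\circ e)=\rho(\wf(e\circ\rho))\qquad\text{and}\qquad \wf(e\circ\rho)=e(\wf(\rho\circ e)).
\]
\end{lemma}
\begin{proof}
Define $F:L^2\to M^2$ by
\[
F(x,y)=\Bigl(\lfp\bigl(X\mapsto e(\rho(X),y)_1\bigr),\ \lfp\bigl(Y\mapsto e(x,\rho(Y))_2\bigr)\Bigr).
\]
This map is $\le_p$-monotone because $e$ is. By the definition of the stable operator, $\St_{e\circ\rho}=F\circ\rho$. Applying \eqref{eq:roll} in each component, with $f=\rho$ and with $g=e(\cdot,y)_1$ or $g=e(x,\cdot)_2$, gives $\St_{\rho\circ e}=\rho\circ F$. Applying \eqref{eq:roll} to $\rho$ and $F$ in the precision order now gives the first equation. The second follows by applying $e$ to the first, since $\wf(e\circ\rho)$ is a fixpoint of $e\circ\rho$.
\end{proof}

It matters that $\rho$ acts componentwise. If both maps are negation on truth values, their composite is the identity. Its well-founded fixpoint is $\fa$, and $\fa\neq\neg\fa$.

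\subsection{From General FO(C) to DefF}\label{ssec:trans}

Let $\Delta$ be the causal theory of $\T$. The vocabulary $\Sigma'$ adds to $\Sigma$ the predicate $\U$, a unary predicate $\Init$, and a predicate $G_C$ for each $\mathbf{Or}$-, $\mathbf{Select}$- or $\mathbf{New}$-occurrence $C$. A $\Sigma'$-structure \emph{codes} a selection $\zeta$ if $\Init$ denotes $\zeta^{in}$, and $G_C$ denotes $\{\bar d\mid\zeta_C(\bar d)=1\}$ for an $\mathbf{Or}$-occurrence and the graph of $\zeta_C$ for the other two kinds. A structure codes some selection exactly when it satisfies the following set $\mathrm{Code}_\Delta$ of sentences:
\begin{align*}
&\forall\bar x\,\exists! y:G_C(\bar x,y) &&\text{for $\mathbf{Select}$-occurrences $C$,}\\
&\forall\bar x\,\bar x'\,y\,y':G_C(\bar x,y)\wedge G_C(\bar x',y')\Rightarrow(\bar x=\bar x'\Leftrightarrow y=y') &&\text{for $\mathbf{New}$-occurrences $C$,}\\
&\forall\bar x\,\bar x'\,y:\neg(G_C(\bar x,y)\wedge G_{C'}(\bar x',y)) &&\text{for $\mathbf{New}$-occurrences $C\ne C'$,}\\
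&\forall y:\Init(y)\Leftrightarrow\textstyle\bigwedge_C\neg\exists\bar x:G_C(\bar x,y) &&\text{with $C$ over all $\mathbf{New}$-occurrences.}
\end{align*}

Write $\delta(t)$ for $\Init(t)\vee\U(t)$, read ``$t$ exists''. For a $\Sigma$-formula $\varphi$, obtain $\varphi^\delta$ by replacing every atom $P(t_1,\dots,t_n)$ other than an equality by $P(t_1,\dots,t_n)\wedge\delta(t_1)\wedge\dots\wedge\delta(t_n)$, every $\exists y:\psi$ by $\exists y:\delta(y)\wedge\psi$, and every $\forall y:\psi$ by $\forall y:\neg\delta(y)\vee\psi$.

\begin{definition}\label{def:trans}
For each $P\in\Pi$, take a tuple $\bar z$ of distinct fresh variables whose length is the arity of $P$. The table defines a formula $\Eff^P_C$ (``$C$ causes $P(\bar z)$'') and a formula $\Ok_C$ (``$C$ succeeds'') for each occurrence $C$ with context $\bar x$. Subscripts $1$ and $2$ refer to $C_1$ and $C_2$, and $\Eff^P_{\U(y)}$ is given by the first row.
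\[
\small\renewcommand{\arraystretch}{1.35}
\begin{array}{l|l|l}
C&\Eff^P_C&\Ok_C\\\hline
R(\bar t)&\bar z=\bar t\ \text{ if $R$ is $P$, otherwise }\fa&\tr\\
C_1\cAnd C_2&\Eff^P_1\vee\Eff^P_2&\Ok_1\wedge\Ok_2\\
C_1\leftarrow\varphi&\varphi^\delta\wedge\Eff^P_1&\varphi\Rightarrow\Ok_1\\
\cAll y[\varphi]:C_1&\exists y:\delta(y)\wedge\varphi^\delta\wedge\Eff^P_1&\forall y:\varphi\Rightarrow\Ok_1\\
C_1\cOr C_2&(G_C(\bar x)\wedge\Eff^P_1)\vee(\neg G_C(\bar x)\wedge\Eff^P_2)&(G_C(\bar x)\wedge\Ok_1)\vee(\neg G_C(\bar x)\wedge\Ok_2)\\
\cSel y[\varphi]:C_1&\exists y:G_C(\bar x,y)\wedge\delta(y)\wedge\varphi^\delta\wedge\Eff^P_1&\exists y:G_C(\bar x,y)\wedge\varphi\wedge\Ok_1\\
\cNew y:C_1&\exists y:G_C(\bar x,y)\wedge(\Eff^P_{\U(y)}\vee\Eff^P_1)&\exists y:G_C(\bar x,y)\wedge\Ok_1
\end{array}
\]
The \emph{transformed theory} $\T'$ has the causal theory
\[
\Delta'=\bigl\{\,\cAll\bar z[\Eff^P_\Delta]:P(\bar z)\ \bigm|\ P\in\Pi\,\bigr\}.
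\]
Its FO sentences are those of $\T$, those of $\mathrm{Code}_\Delta$, and the two sentences $\Ok_\Delta$ and $\forall y:\delta(y)$.
\end{definition}

The theory $\T'$ is in DefF, and the endogenous predicates of $\Delta'$ are those in $\Pi$.

Fix $I$ and $\zeta$, and with them $L$, $M$, $e$ and $\rho$. For $X\in M$, let $I_X$ be the $\Sigma'$-structure with domain $D$ that codes $\zeta$, agrees with $I$ on the exogenous symbols of $\Delta$, and has $X$ as its set of true domain atoms over $\Pi$. By Definition~\ref{def:op},
\begin{equation}\label{eq:rho}
\rho(X)=I\quad\text{iff}\quad I_X\text{ is an expansion of $I$ and }I_X\models\forall y:\delta(y).
\end{equation}

\begin{lemma}\label{lem:trans}
Let $Z\in M$.
\begin{enumerate}
\item[(a)] $I_Z\models\Delta'$ iff $\wf(e\circ\rho)=(Z,Z)$.
\item[(b)] If $I_Z$ is an expansion of $I$, then $I_Z\models\Ok_\Delta$ iff $\Delta$ succeeds with $\zeta$ in $I$.
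\end{enumerate}
\end{lemma}
\begin{proof}
(a) As $\Delta'$ contains no $\mathbf{Or}$, $\mathbf{Select}$ or $\mathbf{New}$, its only selection is the empty one. With this selection it succeeds, and all elements are initial. Its states relative to $I_Z$ are therefore the structures $I_X$, which we identify with the sets $X\in M$. Its operator sends $\K=(I_X,I_Y)$ to the partial set in which $P(\bar d)$ has the value of $\Eff^P_\Delta$ in $\K$ at $\bar z=\bar d$. It suffices to show that this partial set is $e(\J)$, where $\J=\rho(X,Y)$.

In $\K$, every element of $D$ is certainly in the domain, and $\Init$ and the $G_C$ are two-valued. By the definition of $\rho$, the value of $\delta(t)$ in $\K$ is $D^\J(t^\theta)$, and the value of $P(\bar t)\wedge\bigwedge_i\delta(t_i)$ in $\K$ is $P^\J(\bar t^{\,\theta})$ for every predicate $P$ of $\Sigma$. The guards in $\varphi^\delta$ thus reproduce the clauses for atoms and quantifiers in $\J$, so $(\varphi^\delta)^{\K,\theta}=\varphi^{\J,\theta}$ for all $\varphi$.

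We now show by induction on $C$ that, for all $\theta$ and with effect sets taken in $\J$,
\[
(\Eff^P_C)^{\K,\theta}=\eff_\theta(C)\bigl(P(\bar z^{\,\theta})\bigr).
\]
Membership in a singleton is an equality, membership in a union is a disjunction, and membership in a restriction is a conjunction. Hence the first four rows of the table are the first four clauses of Definition~\ref{def:eff}. In the $\mathbf{Or}$ row, the guard of the chosen child is $\tr$ and the other guard is $\fa$. In the last two rows, $G_C(\bar x,y)$ is $\tr$ when $y$ has the value $c=\zeta_C(\bar x^{\,\theta})$ and $\fa$ otherwise. The quantifier $\exists y$ therefore evaluates the rest of the formula at $\theta[y:c]$, or gives $\fa$ if $c$ is undefined. This yields the last three clauses. Taking $C=\Delta$ proves (a).

(b) Each row for $\Ok_C$ says that the instance of $C$ does not itself fail, and that $\Ok$ holds at every instance to which it leads in one step. By induction on $C$, $\Ok_C$ holds at an instance iff no failing instance can be reached from it in zero or more steps. Take $C=\Delta$.
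\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show that $\T$ and $\T'$ are $\Sigma$-equivalent.

Let $I$ be a model of $\T$, with selection $\zeta$, so that $\wf(\rho\circ e)=(I,I)$. Write $e(I,I)=(X,X)$. Lemma~\ref{lem:swap} gives $\wf(e\circ\rho)=(X,X)$ and $\rho(X)=I$. By \eqref{eq:rho}, $I_X$ expands $I$ and satisfies $\forall y:\delta(y)$. It satisfies $\Delta'$ and $\Ok_\Delta$ by Lemma~\ref{lem:trans}, $\mathrm{Code}_\Delta$ because it codes $\zeta$, and the sentences of $\T$ because $I$ does. Hence $I_X\models\T'$.

Conversely, let $I'$ be a model of $\T'$ and $I$ its restriction to $\Sigma$. Since $I'$ satisfies $\mathrm{Code}_\Delta$, it codes a selection $\zeta$. Thus $I'=I_X$, where $X$ is its set of true domain atoms over $\Pi$. By \eqref{eq:rho}, $\rho(X)=I$. By Lemma~\ref{lem:trans}, $\Delta$ succeeds with $\zeta$ in $I$ and $\wf(e\circ\rho)=(X,X)$. Lemma~\ref{lem:swap} then gives $\wf(A_\zeta)=\rho(X,X)=(I,I)$. So $I\models\Delta$, and $I$ satisfies the sentences of $\T$ because $I'$ does.
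\end{proof}

\begin{remark}\label{rem:variants}
The same proof works under other conventions for objects that do not yet exist. If constants must denote initial elements, add $\Init(a)$ to $\mathrm{Code}_\Delta$ for each constant $a$. If finitely many constants are to exist from the start even when they are not initial, include their values in the domain of every state, and add a disjunct $t=a$ to $\delta(t)$ for each of them. If exogenous atoms are to have their value in $I$ whether or not their arguments exist, leave these atoms unguarded in $\varphi^\delta$.
\end{remark}

\subsection{FO(C) and FO(ID)}

Read $\cAll\bar z[\varphi]:P(\bar z)$ as the rule $\forall\bar z:P(\bar z)\leftarrow\varphi$. Then $\Delta'$ is an inductive definition in the sense of Denecker and Ternovska \cite{id}, and the operator described in the proof of Lemma~\ref{lem:trans}(a) is the one that defines its semantics. Quantifying over the auxiliary predicates recovers \cite[Theorem 3.21]{inf}.

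\begin{corollary}
A finite \foc{} theory over a relational vocabulary is equivalent to a formula $\exists\bar Q:(\Delta'\wedge\psi)$, where $\bar Q$ is a tuple of predicate variables, $\psi$ is an FO sentence, and $\Delta'$ is an inductive definition with one rule per defined predicate.
\end{corollary}

\section{Examples}\label{sec:ex}

\begin{example}[Natural numbers]
The following theory is taken from \cite[Section 4]{inf}:
\[
\left\{\begin{array}{l}
\cNew x:\mathrm{Nat}(x)\cAnd\mathrm{Zero}(x)\\
\cAll w[\mathrm{Nat}(w)]:\cNew y:\mathrm{Nat}(y)\cAnd\mathrm{Succ}(w,y)
\end{array}\right\}.
\]
Let $G_1$ and $G_2$ code its two $\mathbf{New}$-occurrences, and write $\beta(w,y)$ for $\delta(w)\wedge\mathrm{Nat}(w)\wedge G_2(w,y)$. After removing false disjuncts, repeated conjuncts and equalities, $\Delta'$ is
\[
\left\{\begin{array}{l}
\cAll z[G_1(z)\vee\exists w:\beta(w,z)]:\U(z)\\
\cAll z[G_1(z)\vee\exists w:\beta(w,z)]:\mathrm{Nat}(z)\\
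\cAll z[G_1(z)]:\mathrm{Zero}(z)\\
\cAll z_1,z_2[\beta(z_1,z_2)]:\mathrm{Succ}(z_1,z_2)
\end{array}\right\},
\]
and $\Ok_\Delta$ is $(\exists x:G_1(x))\wedge\forall w:(\mathrm{Nat}(w)\Rightarrow\exists y:G_2(w,y))$. Up to the grouping of rules, $\Delta'$ is the causal theory that Bogaerts et al.\ give as a simplification of the output of their three stages.
\end{example}

\begin{example}[Guards on atoms]
The transformation of \cite{inf} guards only quantifiers, while $\varphi^\delta$ also guards atoms. The extra guards are needed when states restrict exogenous relations to their domain. Let $\Delta$ be $(\cNew y:P(y))\leftarrow\forall x:Q(x)$, and let $I$ have domain $\{d\}$, with $P(d)$ and $Q(d)$ true. The atom $P(d)$ can be caused only if the selection creates $d$. Then $Q^\J(d)=D^\J(d)$, so the condition of the rule has the value $\neg D^\J(d)\vee D^\J(d)$. The well-founded fixpoint leaves the existence of $d$ unknown, and $I$ is not a model. Without a guard on $Q(x)$, the transformed condition would be true from the start and $I$ would be accepted. That is the behaviour of the last convention in Remark~\ref{rem:variants}.
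\end{example}

\section{Conclusion}\label{sec:concl}

We have reproved that every \foc{} theory over a relational vocabulary $\Sigma$ is $\Sigma$-equivalent to a theory in DefF. The transformation is one recursion on the syntax. It defines only the original endogenous predicates and the creation predicate $\U$, which the semantics already uses. Its correctness comes down to two facts: the transformed theory has operator $e\circ\rho$ where the original has $\rho\circ e$, and the rolling rule carries the well-founded fixpoint from one to the other.

\end{document}
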